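# Partial-Label Learning without Deterministic Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In *partial-label learning* (PLL), the learner sees a set of candidate labels in place of the true label. Lv et al. (2020) proved that the minimal loss over the candidates is classifier-consistent if labels are *deterministic* and the ambiguity degree $\gamma$ is below one. We remove the deterministic assumption. With the squared loss, consistency holds whenever the pointwise Bayes error is below $(1-\gamma)/(2-\gamma)$, and no method tolerates more noise. We also determine the exact tolerances of the cross-entropy loss and of the population version of the PRODEN algorithm; both can be strictly smaller. For arbitrary noise and arbitrary model classes, we give a learner whose error is at most $(1-\gamma/c)/(1-\gamma)$ times the best error in the class, plus a Rademacher term, where $c$ is the number of labels. This improves the known factor $1/(1-\gamma)$ and is optimal for $\gamma\ge\min\{1/2,c^{-1/2}\}$.

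## 1. Introduction

An annotator who cannot name the class of an instance can often narrow it down to a few candidates. PLL studies learning from such data (Cour et al., 2011; see Wang et al., 2026, for a survey). Its standard assumption is that each wrong label becomes a candidate with probability at most $\gamma<1$. The annotator is otherwise unknown and may behave differently on every instance.

Under this assumption, Lv et al. (2020) showed that the minimal cross-entropy and squared losses recover the supervised optimum, and they proposed PRODEN as a practical relaxation. Their theorem requires the label to be a function of the instance. This excludes overlapping classes, which are a natural reason for an annotator to hesitate. Later work admits random labels by imposing a model on the annotator (Feng et al., 2020; Wu et al., 2023).

We ask what can be guaranteed for random labels from the ambiguity bound alone. Our contributions are as follows.

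- **Exact conditions for consistency.** We determine how much label noise the two minimal losses tolerate (Theorem 1), and do the same for population PRODEN (Theorem 3). The squared loss reaches the information-theoretic limit for every $\gamma$. We also find its exact calibration constant, which gives a finite-sample classification bound (Theorem 2).
- **An optimal guarantee for arbitrary noise.** Beyond the limit, consistency is impossible. We give a learner with approximation factor $(1-\gamma/c)/(1-\gamma)$ for any model class (Theorem 4). A matching lower bound holds for $\gamma\ge\min\{1/2,c^{-1/2}\}$ (Theorem 5).

## 2. Background

We fix notation and review the closest results.

### 2.1 Ordinary Multi-Class Classification

Let $(X,Y)$ take values in $\mathcal X\times[c]$, with $c\ge3$. Let $\Delta$ be the probability simplex on $[c]$, with vertices $e_y$. Write $g^*(x)\in\Delta$ for the class posterior, $y^*(x)$ for a most probable label, and
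$$\eta(x)=1-\max_y g^*_y(x)$$
for the *noise* at $x$. Labels are deterministic when $\eta=0$. An upper bound on $\eta$ is a multi-class form of the bounded noise condition of Massart and Nédélec (2006).

A classifier is a measurable map $g:\mathcal X\to\Delta$, and its prediction $\hat y_g(x)$ is a largest coordinate of $g(x)$. The cross-entropy (CE) loss is $\ell(g,y)=-\log g_y$, and the squared (MSE) loss is $\ell(g,y)=\|g-e_y\|_2^2$. With ordinary labels, $g^*$ minimizes both risks.

For a class $\mathcal G$ of classifiers, put
$$\mathfrak R_n(\mathcal G_y)=\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\sigma_i g_y(X_i),$$
where the $\sigma_i$ are independent uniform signs. We make the usual measurability assumptions.

### 2.2 Partial-Label Learning

The learner observes independent copies of $(X,S)$, where $Y\in S\subseteq[c]$. We allow $S=[c]$; only Theorem 5 uses this. Throughout, $0<\gamma<1$ and the *ambiguity degree* is at most $\gamma$:
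$$\Pr(z\in S\mid X=x,Y=y)\le\gamma\qquad(z\ne y).\tag{1}$$
The minimal-loss risk is
$$\mathcal R_{\rm PLL}(g)=\mathbb E\min_{y\in S}\ell(g(X),y).$$
Let $g^*_{\rm PLL}$ denote any minimizer over all classifiers. Theorem 1 of Lv et al. (2020) states that $g^*_{\rm PLL}=g^*$ for CE and MSE when $\eta=0$.

The minimal loss is also called the optimistic superset loss (Hüllermeier and Cheng, 2015) or the infimum loss. Cabannes et al. (2020, 2021) showed that it fits the compatible label distribution of least Bayes risk, and they obtained rates of convergence to that target. We study when this target has the true Bayes label. Other consistency results for random labels restrict the law of $S$ given $(X,Y)$ (Cid-Sueiro, 2012; Feng et al., 2020; Wu et al., 2023).

Under (1) alone, Liu and Dietterich (2014) proved learnability in the realizable case. Cour et al. (2011) proved, for every $h:\mathcal X\to[c]$,
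$$(1-\gamma)\Pr(h(X)\ne Y)\le\Pr(h(X)\notin S)\le\Pr(h(X)\ne Y).\tag{2}$$
Minimizing the middle term therefore gives approximation factor $1/(1-\gamma)$. This is the best earlier guarantee we know for arbitrary noise.

Applied at a single point, (2) also shows that the most frequent candidate is $y^*(x)$ if $\eta(x)<(1-\gamma)/(2-\gamma)$. That observation concerns the zero-one loss and yields no posterior estimate. Theorem 1 shows that it does not transfer automatically to surrogate losses.

## 3. Learning with Partial Labels

We first study the population minimizer and then the empirical one. All proofs are in the supplementary material.

### 3.1 Classifier-Consistency under Label Noise

The *tolerance* of a method is the supremum of the numbers $\bar\eta$ with the following property: for every $c$ and every distribution satisfying (1) and $\eta(X)<\bar\eta$ almost surely, every population output has $y^*(X)$ as its unique largest coordinate almost surely. Put
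$$\eta_*=\frac{1-\gamma}{2-\gamma}.$$

**Lemma 1.** *There are two distributions satisfying (1), with noise $\eta_*$, that have the same law of $(X,S)$ and different unique Bayes labels. Hence no method has tolerance above $\eta_*$.*

For the positive results, fix $x$ and condition on $X=x$. Number the labels so that $y^*=1$, and put $p=1-\eta$ and $L(g)=\mathbb E\min_{y\in S}\ell(g,y)$. Both losses satisfy
$$\sum_y q_y\ell(g,y)=H(q)+D(q,g),\qquad H(q)=f(1)-\sum_y f(q_y).\tag{3}$$
Here $f$ is convex with $f(0)=0$, and $D\ge0$ vanishes exactly when $q=g$. For MSE, $f(t)=t^2$ and $D$ is the squared distance. For CE, $f(t)=t\log t$ and $D$ is the KL divergence. By convexity,
$$I(a,b)=f(a+b)-f(a)-f(b)$$
is nonnegative and nondecreasing in each argument.

Given $g\in\Delta$, let $A$ be a candidate with the largest value of $g$, with ties broken by any fixed rule. Define
$$m_y=\Pr(Y=1,A=y),\qquad u_y=\Pr(Y\ne1,A=y),\qquad q=m+u.$$
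Then $\sum_y m_y=p$ and $\sum_y u_y=\eta$. By (1), $m_z\le\gamma p$ for $z\ne1$.

**Lemma 2.** *For every $g\in\Delta$,*
$$L(g)-\min L\ge D(q,g)+\Gamma,\qquad \Gamma=f(p)-\sum_y f(m_y)-\sum_{z\ne1}I(m_z,u_z).$$
*Every minimizer of $L$ satisfies $g=q$ and $\Gamma\le0$.*

The quantity $\Gamma$ is a lower bound on the gain from returning all examples with $Y=1$ to label 1.

To state the threshold for CE, let $K=\lfloor1/\gamma\rfloor$, and let $H_\gamma$ be the Shannon entropy of
$$v_\gamma=(\underbrace{\gamma,\dots,\gamma}_{K},\,1-K\gamma).$$
Let $\eta_H$ be the unique solution in $(0,1)$ of $h(\eta)/(1-\eta)=H_\gamma$, where $h$ is the binary entropy.

**Theorem 1.** *The tolerances of the minimal losses are exactly*
$$\eta_{\rm MSE}=\eta_*,\qquad \eta_{\rm CE}=\min\{\eta_*,\eta_H\}.$$
*Moreover, at almost every $x$ where $\eta(x)$ is below the tolerance,*
$$g^*_{{\rm PLL},\,y^*(x)}(x)\ge1-\eta(x)>\tfrac12,\qquad \tfrac12\|g^*_{\rm PLL}(x)-g^*(x)\|_1\le\eta(x).\tag{4}$$

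Setting $\eta=0$ in (4) recovers the theorem of Lv et al. The bound on the posterior error does not depend on $\gamma$, and the estimator needs to know neither $\gamma$ nor $\eta$. The two tolerances agree for $\gamma\le1/4$. For $\gamma\ge1/2$, CE is strictly worse.

The next result places MSE within a family of losses. It also covers large noise that is spread over many labels.

**Proposition 1.**

*(a) For $\alpha>1$, let $\ell_\alpha(g,y)=1+(\alpha-1)\sum_z g_z^\alpha-\alpha g_y^{\alpha-1}$, so that $\ell_2$ is MSE. Its minimal loss has tolerance $\eta_*$ for every $\gamma$ if and only if $\alpha\ge2$.*

*(b) Let $p$ and $p'$ be the two largest posterior probabilities at $x$, and put $Q=p'+\gamma(1-p')$. Every minimizer of $L$ has $y^*(x)$ as its unique largest coordinate if $p>2Q$ for MSE, or $p>eQ$ for CE. Neither $2$ nor $e$ can be replaced by a smaller constant.*

### 3.2 Estimation Error Bound

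For $\eta<\eta_*$, define the positive, decreasing function
$$\psi_\gamma(\eta)=\tfrac12\Big[(1-2\eta)^2-\big(1-2(1-\gamma)(1-\eta)\big)_+^2\Big].$$
Set $\psi_\gamma(\eta)=0$ for $\eta\ge\eta_*$.

**Theorem 2.** *For MSE and every classifier $g$,*
$$\mathbb E\big[\psi_\gamma(\eta(X))\,\mathbf 1\{\hat y_g(X)\ne y^*(X)\}\big]\le\mathcal R_{\rm PLL}(g)-\mathcal R_{\rm PLL}(g^*_{\rm PLL}).\tag{5}$$
*For no $\eta<\eta_*$ can $\psi_\gamma(\eta)$ be increased.*

*Suppose also that $\eta(X)\le\bar\eta<\eta_*$. Let $\hat g$ minimize the empirical minimal loss over $\mathcal G$, and put $\mathcal A=\inf_{\mathcal G}\mathcal R_{\rm PLL}-\mathcal R_{\rm PLL}(g^*_{\rm PLL})$. With probability at least $1-\delta$,*
$$\Pr_X\big(\hat y_{\hat g}(X)\ne y^*(X)\big)\le\frac{1}{\psi_\gamma(\bar\eta)}\left(\mathcal A+16\sum_{y=1}^c\mathfrak R_n(\mathcal G_y)+4\sqrt{\frac{\log(2/\delta)}{2n}}\right).$$

Inequality (5) is a calibration inequality in the style of Bartlett et al. (2006). If $(1-\gamma)(1-\eta)\ge1/2$, its constant is $(1-2\eta)^2/2$, the same as with ordinary labels.

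Theorem 2 of Lv et al. bounds the surrogate risk and has an additional factor $c$ in front of the sum. Removing that factor is a routine use of Maurer (2016). The new ingredient here is (5).

## 4. Benchmark Solutions

We now analyze PRODEN, and then give a learner for arbitrary noise.

### 4.1 Progressive Identification

Write $g(S)=\sum_{y\in S}g_y$. PRODEN starts from uniform weights on the candidates and replaces them by $g_y/g(S)$ during training. With CE, population data and exact refitting of an unrestricted model, it becomes the iteration
$$g^{t+1}_y=\mathbb E\left[\frac{g^t_y\,\mathbf 1\{y\in S\}}{g^t(S)}\,\Big|\,X=x\right],\qquad g^0_y=1/c.$$
Cover (1984) proved that along this iteration, from a positive start, $\mathbb E[\log g^t(S)\mid X=x]$ tends to its maximum over $\Delta$. We therefore take the maximizers of this objective as the outputs of *population PRODEN*. The same objective underlies the classifier-consistent method of Feng et al. (2020). We make no claim about stochastic training of a particular network.

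**Theorem 3.** *The tolerance of population PRODEN is exactly $1-1/\Lambda_\gamma$, where*
$$\Lambda_\gamma=\begin{cases}2-\gamma,&\gamma\le2/5,\\[2pt] \Big(\frac{1-\gamma}{\sqrt\gamma}+\sqrt{\frac{3\gamma-1}{2}}\Big)^2,&2/5<\gamma<1/2,\\[4pt] \big(\gamma+\sqrt2\,(1-\gamma)\big)^2,&\gamma\ge1/2.\end{cases}$$
*It equals $\eta_*$ if and only if $\gamma\le2/5$.*

The following table evaluates the three formulas.

| $\gamma$ | Minimal MSE (optimal) | Minimal CE | Population PRODEN |
|---|---|---|---|
| 0.1 | 0.474 | 0.474 | 0.474 |
| 0.5 | 0.333 | 0.227 | 0.314 |
| 0.7 | 0.231 | 0.194 | 0.209 |
| 0.9 | 0.091 | 0.087 | 0.078 |

### 4.2 Arbitrary Noise and Arbitrary Models

We now assume only (1), with $\gamma$ known. Let $\operatorname{err}(g)=\mathbb E[1-g_Y(X)]$ be the error of a label drawn from $g(X)$. For vertex-valued $g$ this is the usual classification error. Put
$${\rm OPT}=\inf_{g\in\mathcal G}\operatorname{err}(g),\qquad\beta=1-\gamma/c,\qquad N=n+1.$$

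The algorithm calls an online *base learner* that is given $N$ instances in advance. In round $t$ the base learner proposes $\lambda_t\in\Delta$ and then receives a cost vector $v_t\in[0,2]^c$.

**Algorithm 1.** The input is the sample $(X_i,S_i)_{i\le n}$ and a test instance $x$.

1. Draw $\tau$ uniformly from $[N]$. Insert $x$ at position $\tau$ in $X_1,\dots,X_n$, and give this sequence to the base learner.
2. In each round $t\le\tau$, obtain $\lambda_t$ and define $w_t\in\Delta$ by
$$w_{t,z}\propto\frac{\lambda_{t,z}}{1-\gamma\lambda_{t,z}}.$$
If $t<\tau$, return the costs $v_{t,z}=(\beta+\gamma w_{t,z})\mathbf 1\{z\notin S_t\}$.
3. Predict a label $\hat Y$ drawn from $w_\tau$.

**Theorem 4.** *For every class $\mathcal G$ there is a base learner such that, for every distribution satisfying (1),*
$$\Pr(\hat Y\ne Y)\le\frac{1-\gamma/c}{1-\gamma}\,{\rm OPT}+\frac{2}{1-\gamma}\sum_{y=1}^c\mathfrak R_N(\mathcal G_y).$$
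*If $\mathcal G$ is vertex-valued with Natarajan dimension $d$, multiplicative weights with parameter $\theta\in(0,1/2]$ gives*
$$\Pr(\hat Y\ne Y)\le\frac{1-\gamma/c+2\theta}{1-\gamma}\,{\rm OPT}+\frac{2d\log(c^2N)}{\theta(1-\gamma)N}.$$
*The probabilities are over the sample, the test example and the algorithm.*

**Theorem 5.** *Let $\gamma\ge\min\{1/2,c^{-1/2}\}$ and $a=(1-\gamma)(c-1)/(c-\gamma)$. There is a class of $c$ vertex-valued classifiers with the following property. For every $\varepsilon\in[0,a]$, every sample size and every learner, some distribution satisfying (1) has*
$${\rm OPT}\le\varepsilon\qquad\text{and}\qquad\Pr(\hat Y\ne Y)\ge\frac{1-\gamma/c}{1-\gamma}\,\varepsilon.$$

At $\varepsilon=a$ the lower bound is $1-1/c$, the error of a uniform guess. Minimizing $\Pr(h(X)\notin S)$ cannot achieve the factor in Theorem 4, since $1/(1-\gamma)$ is tight for that rule (Section A).

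The predictor of Algorithm 1 is randomized, need not belong to $\mathcal G$, and need not be efficiently computable. Leaving the class is also known to improve the approximation factor in density estimation (Bousquet et al., 2019). The base learners and the online-to-batch conversion are standard. The new part is step 2.

## 5. Conclusion

The minimal loss does not need deterministic labels. With MSE it is classifier-consistent up to the noise level at which the Bayes label stops being identifiable, while CE and population PRODEN can fail earlier. For arbitrary noise, the factor $(1-\gamma/c)/(1-\gamma)$ is achievable, and it is optimal for $\gamma\ge\min\{1/2,c^{-1/2}\}$. For smaller $\gamma$ we have not determined the optimal factor. It is at least $(1-\gamma/2)/(1-\gamma)$ by Section A.

# Supplementary Material

Unless stated otherwise, the examples have a single instance.

## A. Proofs of Lemmas 1 and 2

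**Lemma 1.** For $\eta<1/2$, let $P_\eta$ give the values
$$(1,\{1\}),\qquad(1,\{1,2\}),\qquad(2,\{2\})$$
of $(Y,S)$ the probabilities $(1-\gamma)(1-\eta)$, $\gamma(1-\eta)$ and $\eta$. This distribution satisfies (1), has noise $\eta$, and has Bayes label 1.

At $\eta=\eta_*$ the first and third probabilities agree. Exchanging labels 1 and 2 then preserves the law of $S$ and changes the Bayes label. ∎

This example also justifies two remarks in the main text. First, every learner has error at least $1/2=\eta_*(1-\gamma/2)/(1-\gamma)$ on one of the two distributions. Second, for $\eta>\eta_*$ the most frequent candidate under $P_\eta$ is 2. Its error ratio $(1-\eta)/\eta$ tends to $1/(1-\gamma)$ as $\eta\downarrow\eta_*$.

**Lemma 2.** The label $A$ attains the minimal loss, so (3) gives $L(g)=H(q)+D(q,g)$. If $A'\in S$ is any random label with law $q'$, then
$$\min L\le L(q')\le\mathbb E\,\ell(q',A')=H(q').$$
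This is the variational description used by Cabannes et al. (2020). Taking $A'=A$ shows that a minimizer has $D(q,g)=0$, so $g=q$.

Now take $A'=1$ if $Y=1$, and $A'=A$ otherwise. Then $q'=pe_1+u$, and
$$H(q)-H(q')=f(p)+I(p,u_1)-\sum_y f(m_y)-\sum_y I(m_y,u_y)\ge\Gamma,$$
because $I(p,u_1)\ge I(m_1,u_1)$. ∎

## B. Proof of Theorem 1

For the positive statements it suffices to show that $\Gamma>0$ whenever $m\ne pe_1$. Lemma 2 then gives $g=pe_1+u$ for every minimizer. In that case $A=Y$ almost surely on $\{Y=1\}$, and $g$ is the law of $A$, so (4) follows.

**Squared loss.** Put $\mu=\max_{z\ne1}m_z\le\gamma p$ and $\kappa=p-\eta$. The condition $\eta<\eta_*$ is equivalent to $\gamma p<\kappa$. Since $I(a,b)=2ab$ and $\|m\|_2^2\le\mu^2+(p-\mu)^2$,
$$\Gamma\ge p^2-\|m\|_2^2-2\mu\eta\ge2\mu(\kappa-\mu).\tag{6}$$
This is positive if $\mu>0$. Lemma 1 gives sharpness.

**Cross-entropy loss.** Here $I(a,b)=(a+b)\,h(a/(a+b))$. This function is concave and homogeneous of degree one, hence superadditive. It is strictly increasing in each argument when the other is positive.

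Put $s=1-m_1/p>0$ and $\rho=\eta/p$. Then
$$\Gamma/p\ge H(m/p)-I(s,\rho).$$
Let $\rho_0=\eta_{\rm CE}/(1-\eta_{\rm CE})$, so that $\rho<\rho_0$. Since $I(1,\rho)=h(\eta)/(1-\eta)$, the definition of $\eta_{\rm CE}$ gives
$$\rho_0\le1-\gamma,\qquad I(1,\rho_0)\le H_\gamma.$$
By strict monotonicity, it is enough to prove $I(s,\rho_0)\le H(m/p)$.

The numbers $m_z/p$ for $z\ne1$ lie in $[0,\gamma]$ and sum to $s$. By convexity of $f$, with $k=\lfloor s/\gamma\rfloor$,
$$I(s,\rho_0)-H(m/p)\le\Phi(s):=I(s,\rho_0)+f(1-s)+kf(\gamma)+f(s-k\gamma).$$
The function $\Phi$ is continuous on $[0,1]$. Between consecutive multiples of $\gamma$,
$$\Phi''(s)=\frac1{s+\rho_0}-\frac1s+\frac1{1-s}+\frac1{s-k\gamma}>0.$$
It therefore suffices to check $\Phi\le0$ at $0,\gamma,\dots,K\gamma$ and $1$. We have
$$\Phi(0)=0,\qquad\Phi(\gamma)=I(\gamma,\rho_0)-I(\gamma,1-\gamma)\le0,$$
$$\Phi(K\gamma)=I(K\gamma,\rho_0)-H_\gamma\le I(1,\rho_0)-H_\gamma=\Phi(1)\le0.$$

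Further multiples exist only if $\gamma\le1/3$. At multiples of $\gamma$, $\Phi$ agrees with $\varphi(s)=I(s,\rho_0)+f(1-s)+s\log\gamma$, and
$$\varphi'(s)=\log\frac{\gamma(s+\rho_0)}{e\,s(1-s)}.$$
The set where $\varphi'<0$ is the set where a convex quadratic is negative, so it is an interval. It contains $\gamma$, because $\gamma+\rho_0\le1<e(1-\gamma)$. Thus the maximum of $\varphi$ on $[\gamma,K\gamma]$ is at an endpoint, and $\Phi\le0$ follows.

**Sharpness for cross-entropy.** By Lemma 1 we may assume $\eta_H<\eta_*$. Take $\eta_H<\eta<1/2$. Draw $Z$ from $v_\gamma$, placed on labels $2,\dots,K+2$. Independently of $Z$, set
$$(Y,S)=\begin{cases}(1,\{1,Z\})&\text{with probability }1-\eta,\\(Z,\{Z\})&\text{with probability }\eta.\end{cases}\tag{7}$$
Condition (1) holds, and the Bayes label is 1. If $g_1$ is a largest coordinate of $g$, break ties in favor of 1. Then
$$L(g)\ge H\big((1-\eta,\eta v_\gamma)\big)=h(\eta)+\eta H_\gamma>H_\gamma.$$
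Choosing $A'=Z$ shows that $\min L\le H_\gamma$. Hence every minimizer predicts a wrong label. ∎

For the comparison after Theorem 1, note that $\gamma\le1/4$ gives $H_\gamma\ge\log4=I(1,1)>I(1,1-\gamma)$. For $\gamma\ge1/2$ we have $H_\gamma=I(\gamma,1-\gamma)<I(1,1-\gamma)$.

## C. Proof of Proposition 1

**(a)** The loss $\ell_\alpha$ satisfies (3) with $f(t)=t^\alpha$, and it is smallest at the candidate with the largest $g_y$. So Lemma 2 applies.

For $\alpha\ge2$, the function $I(\mu,\cdot)$ is convex and vanishes at zero. Hence $\sum_{z\ne1}I(m_z,u_z)\le I(\mu,\eta)$. Superadditivity of $f$ then gives
$$\Gamma\ge I(\mu,p-\mu)-I(\mu,\eta).$$
If $\eta<\eta_*$, then $p-\mu>\eta$, so this is positive whenever $\mu>0$.

For $1<\alpha<2$, use (7) with $\gamma=1/2$ and $\eta=1/3$. As in Section B, every minimizer fails if $H(1/2,1/2)<H(2/3,1/6,1/6)$. This inequality reads
$$2-(4/3)^\alpha-2\cdot3^{-\alpha}>0.$$
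The left side is strictly concave in $\alpha$ and vanishes at 1 and 2, so the inequality holds. By continuity, failure also occurs for some $\eta<1/3=\eta_*$.

**(b)** Suppose a minimizer $g=q$ has a largest coordinate $z\ne1$. Then $q_y\le q_z\le\Pr(z\in S)\le Q$ for every $y$. Using $I\ge0$ and convexity,
$$\Gamma\ge f(p)-\sum_y\big(f(q_y)-f(u_y)\big)\ge f(p)-pf'(Q).$$
The right side is $p(p-2Q)$ for MSE and $p\log(p/(eQ))$ for CE. It is positive under the hypothesis, contradicting Lemma 2.

For sharpness, take $\gamma=1/K$ and $p=\vartheta/K$ with $\vartheta>0$ fixed. Spread the remaining posterior mass evenly over $M\ge K$ labels. Let $S$ consist of $Y$ and one of $K$ additional labels, chosen uniformly. As $M\to\infty$, label 1 is the Bayes label and $p/Q\to\vartheta$.

Always selecting the additional label gives $\sum_y f(q_y)=Kf(1/K)$. If label 1 is ranked first, then $q_1=p$ and all other $q_y$ are at most $(1-p)/K$. In that case
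$$\sum_y f(q_y)\le f(p)+Kf\big((1-p)/K\big).$$
This bound minus $Kf(1/K)$ equals $p(\vartheta-2+p)/K$ for MSE and $p(\log\vartheta-1+O(p))$ for CE. For large $K$ it is negative if $\vartheta<2$, respectively $\vartheta<e$. No minimizer then ranks label 1 first. ∎

## D. Proof of Theorem 2

Fix $x$ with $\eta<\eta_*$, and suppose $g_z\ge g_1$ for some $z\ne1$. In the notation of (6),
$$\psi_\gamma(\eta)=\tfrac12\big[\kappa^2-(2\gamma p-\kappa)_+^2\big].$$

If $\mu\ge\kappa/2$, then Lemma 2 and (6) give
$$L(g)-\min L\ge\tfrac12\big[\kappa^2-(2\mu-\kappa)^2\big]\ge\psi_\gamma(\eta).$$

Now let $\mu<\kappa/2$. We have $\|m\|_2^2\le m_1^2+\mu(p-m_1)$ and
$$\|q-g\|_2^2\ge\tfrac12(q_1-q_z)_+^2\ge\tfrac12(m_1-\mu-\eta)_+^2.$$
Thus $L(g)-\min L\ge F(m_1)$, where
$$F(t)=p^2-t^2-\mu(p-t)-2\mu\eta+\tfrac12(t-\mu-\eta)_+^2.$$
The function $F$ is concave, and $0\le m_1\le p-\mu$. At the endpoints,
$$F(p-\mu)=2\mu(\kappa-\mu)+\tfrac12(\kappa-2\mu)^2=\tfrac12\kappa^2,$$
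$$F(0)\ge p^2-\tfrac12\kappa(p+2\eta)=\tfrac12(\kappa^2+p\eta+\eta^2).$$
Hence $F(m_1)\ge\kappa^2/2\ge\psi_\gamma(\eta)$. Integrating over $x$ proves (5).

For sharpness, use $P_\eta$ from Section A. By Section B its minimizer is $pe_1+\eta e_2$. If $g_2>g_1$, then $\mu=\gamma p$ and $q=(p-\mu)e_1+(\eta+\mu)e_2$, so
$$L(g)-\min L=2\mu(\kappa-\mu)+\|g-q\|_2^2.$$
The infimum of the last term over such $g$ is $(\kappa-2\mu)_+^2/2$. The total is then $\psi_\gamma(\eta)$.

For the sample bound, note that $\|g-e_y\|_2^2$ lies in $[0,2]$ and is $2\sqrt2$-Lipschitz on $\Delta$. A minimum over $y\in S$ keeps both properties. Maurer (2016) shows that composing $\mathcal G$ with $B$-Lipschitz functions gives Rademacher complexity at most $\sqrt2B\sum_y\mathfrak R_n(\mathcal G_y)$. Symmetrization and McDiarmid's inequality therefore give, with probability at least $1-\delta$,
$$\sup_{\mathcal G}\big|\mathcal R_{\rm PLL}-\widehat{\mathcal R}_{\rm PLL}\big|\le8\sum_y\mathfrak R_n(\mathcal G_y)+2\sqrt{\frac{\log(2/\delta)}{2n}}.$$
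The excess risk of $\hat g$ within $\mathcal G$ is at most twice this quantity. Now apply (5). ∎

## E. Proof of Theorem 3

Write $b=1-\gamma$, and let $\mathbb E_1$ denote expectation given $Y=1$.

**Consistency.** Let $g$ maximize $\mathbb E\log g(S)$. Then $g(S)>0$ almost surely. The derivative in the direction $e_1-g$ is nonpositive, so
$$p\,\mathbb E_1[1/g(S)]\le\mathbb E\big[\mathbf 1\{1\in S\}/g(S)\big]\le1.$$
Suppose some other label, say 2, has $g_2\ge g_1$. We show that $\mathbb E_1[1/g(S)]\ge\Lambda_\gamma$, which forces $\eta\ge1-1/\Lambda_\gamma$.

Replace $g_1$ and $g_2$ by their average $\xi$. Then add label 2 to $S$ at random until it is present with probability exactly $\gamma$ given $Y=1$. Neither change increases $\mathbb E_1[1/g(S)]$.

Given $Y=1$, let $r_0$ and $r_1$ be the conditional means of $g(S\setminus\{1,2\})$ on $\{2\notin S\}$ and $\{2\in S\}$. Then
$$0\le r_0,r_1\le1-2\xi,\qquad br_0+\gamma r_1\le\gamma(1-2\xi).\tag{8}$$
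Put $B_0=\xi+r_0$ and $B_1=2\xi+r_1$. In the three ranges of $\gamma$, respectively, choose
$$(\theta_0,\theta_1)=\Big(\frac{4b}{2-\gamma},\frac{\gamma}{2-\gamma}\Big),\qquad\Big(\frac b\gamma,\frac{3\gamma-1}{2\gamma}\Big),\qquad(2b,\gamma).$$
In each case $\theta_0+2\theta_1=2$. The quantity $\theta_0r_0+\theta_1r_1$ is at most, respectively,
$$\frac{4(br_0+\gamma r_1)}{2-\gamma},\qquad\frac{br_0+\gamma r_1}{\gamma},\qquad br_0+(br_0+\gamma r_1).$$
By (8), each is at most $1-2\xi$; the first case uses $\gamma\le2/5$. Hence $\theta_0B_0+\theta_1B_1\le1$. The Jensen and Cauchy–Schwarz inequalities now give
$$\mathbb E_1\frac1{g(S)}\ge\frac b{B_0}+\frac\gamma{B_1}\ge\big(\sqrt{b\theta_0}+\sqrt{\gamma\theta_1}\big)^2=\Lambda_\gamma.\tag{9}$$

**Sharpness.** For $\gamma\le2/5$, use Lemma 1. For $\gamma>2/5$, put
$$a_0=\min\{1,\gamma/b\},\qquad a_1=(2\gamma-1)_+/\gamma,\qquad r_i=a_i(1-2\xi).$$
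Then $ba_0+\gamma a_1=\gamma$, and $\theta_0B_0+\theta_1B_1=1$ for every $\xi$. The second inequality in (9) is an equality exactly when
$$B_0/B_1=\sqrt{b\theta_1/(\gamma\theta_0)},$$
and this number lies in $(1/2,1/\sqrt2]$. The ratio $B_0/B_1$ equals $1/2$ at $\xi=1/2$ and tends to $a_0/a_1\in[1,\infty]$ as $\xi\downarrow0$. So equality holds for some $\xi\in(0,1/2)$, which we fix. At $\xi=1/2$ the inequality is strict, which proves $\Lambda_\gamma<2-\gamma$.

Let $g_1=g_2=\xi$, and spread the remaining mass evenly over $M$ further labels. Given $Y=1$, include label 2 with probability $\gamma$. Include each further label independently, with probability $a_1$ if 2 is present and $a_0$ otherwise. Every wrong label then has inclusion probability $\gamma$.

By the law of large numbers and bounded convergence, $\mathbb E_1[1/g(S)]\to\Lambda_\gamma$ as $M\to\infty$. Moving a little mass from $g_1$ to $g_2$, we obtain a positive $g$ with $g_2>g_1$ and with $\mathbb E_1[1/g(S)]$ arbitrarily close to $\Lambda_\gamma$.

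Set $\Pr(Y=1)=p=1/\mathbb E_1[1/g(S)]$, which exceeds $1/2$. For $z\ne1$, set
$$\Pr(Y=z,S=\{z\})=p\,g_z\,\mathbb E_1\big[\mathbf 1\{z\notin S\}/g(S)\big]>0.$$
These masses sum to $p\,\mathbb E_1[(1-g(S))/g(S)]=1-p$, so they define a distribution satisfying (1).

By construction, $\mathbb E[\mathbf 1\{y\in S\}/g(S)]=1$ for every $y$. Hence $g$ maximizes the concave objective. It is the only maximizer, because every singleton $\{z\}$ with $z\ne1$ has positive probability. Its prediction is wrong, and the noise is arbitrarily close to $1-1/\Lambda_\gamma$. ∎

## F. Proof of Theorem 4

**Reduction to regret.** For every value of $\tau$, the sequence with the test example inserted is i.i.d. Therefore
$$\Pr(\hat Y\ne Y)=\frac1N\sum_{t=1}^N\mathbb E[1-w_{t,Y_t}],$$
where the right side refers to running step 2 for all $N$ rounds on $N$ independent examples.

Fix a round and drop its index. Convexity of $s\mapsto s/(1-\gamma s)$ gives $\sum_z\lambda_z/(1-\gamma\lambda_z)\ge1/\beta$. Hence $w_z(1-\gamma\lambda_z)\le\beta\lambda_z$, that is, $w_z\le\lambda_z(\beta+\gamma w_z)$. Summing over $z\notin S$ gives $\langle v,\lambda\rangle\ge\sum_{z\notin S}w_z$. So, for every label $y$,
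$$\langle v,\lambda\rangle-v_y\ge\sum_{z\notin S,\,z\ne y}w_z+\big((1-\gamma)w_y-\beta\big)\mathbf 1\{y\notin S\}.\tag{10}$$

Condition on all instances, the earlier candidate sets and the current label $Y$. This fixes $w$, and (1) still holds for $S$.

- If $y=Y$, the last term of (10) vanishes, and the sum has mean at least $(1-\gamma)(1-w_Y)$.
- If $y\ne Y$, the sum has mean at least $(1-\gamma)(1-w_Y-w_y)$. The last term is at least $(1-\gamma)w_y-\beta$, because this number is nonpositive.

In both cases the right side of (10) has mean at least $(1-\gamma)(1-w_Y)-\beta\mathbf 1\{y\ne Y\}$. For a fixed $g\in\mathcal G$, average over $y$ with weights $g_y(X_t)$ and sum over the rounds:
$$(1-\gamma)\Pr(\hat Y\ne Y)\le\beta\operatorname{err}(g)+\frac1N\,\mathbb E\sum_{t=1}^N\langle v_t,\lambda_t-g(X_t)\rangle.\tag{11}$$

**General classes.** We use the minimax argument of Abernethy et al. (2009). For fixed instances $x_1,\dots,x_N$, define functions of the past costs by
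$$V_N=\sup_{g\in\mathcal G}\Big(-\sum_t\langle v_t,g(x_t)\rangle\Big),\qquad V_{t-1}=\min_{\lambda\in\Delta}\max_{v_t\in[0,2]^c}\big(\langle v_t,\lambda\rangle+V_t\big).$$
Playing the minimizing $\lambda$ in each round gives regret at most $V_0$ on every cost sequence.

The function $V_N$ is convex. If $V_t$ is convex, the maximum may be restricted to $\{0,2\}^c$, and the minimax theorem gives
$$V_{t-1}=\max_P\Big(\min_{\lambda\in\Delta}\langle\mathbb E_Pv_t,\lambda\rangle+\mathbb E_PV_t\Big),$$
where $P$ ranges over laws on $\{0,2\}^c$. This is again convex.

Draw the costs successively from maximizing laws, and let $\bar v_t$ be their conditional means. Since $g(x_t)\in\Delta$,
$$V_0\le\mathbb E\sup_g\sum_t\langle\bar v_t-v_t,g(x_t)\rangle\le\sum_y\mathbb E\sup_g\sum_t(\bar v_{t,y}-v_{t,y})\,g_y(x_t).$$
A convex function of a mean-zero variable in $[-2,2]$ has mean at most the average of its values at $\pm2$. We may therefore replace $\bar v_{t,y}-v_{t,y}$ by $2\sigma_t$, for $t=N,\dots,1$ in turn. Averaging over the instances gives $\mathbb EV_0\le2N\sum_y\mathfrak R_N(\mathcal G_y)$. With (11), this proves the first bound.

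**Finite Natarajan dimension.** The class has at most $(c^2N)^d$ restrictions to $N$ instances (Natarajan, 1989). Run multiplicative weights on these restrictions with costs $\langle v_t,g(x_t)\rangle/2\in[0,1]$, and let $\lambda_t$ be the weighted average of the $g(x_t)$. For $\theta\le1/2$, Theorem 2.1 of Arora et al. (2012) gives, for every $g$,
$$\sum_t\langle v_t,\lambda_t-g(x_t)\rangle\le\theta\sum_t\langle v_t,g(x_t)\rangle+\frac{2d\log(c^2N)}\theta.$$
Since $v_{t,Y_t}=0$, we have $\mathbb E\langle v_t,g(X_t)\rangle\le2\operatorname{err}(g)$. Substituting in (11) proves the second bound. ∎

## G. Proof of Theorem 5

**The size of the candidate set.** We need a random integer $s\in[1,c]$ with mean $\bar s=c(1-a)$ and variance $\nu=\gamma ca(1-a)$. Note that
$$(c-\gamma)(1-a)=1+\gamma(c-2)\ge1.\tag{12}$$
In particular $1\le\bar s\le c$.

Mixing the law on the integers adjacent to $\bar s$ with the law on $\{1,c\}$, both with mean $\bar s$, realizes every variance between
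$$\nu_{\min}=\{\bar s\}(1-\{\bar s\})\le\tfrac14\qquad\text{and}\qquad\nu_{\max}=(\bar s-1)\,ca.$$
Here $\{\bar s\}$ is the fractional part. The inequality $\nu\le\nu_{\max}$ is (12). We check $\nu\ge\nu_{\min}$ in three cases.

- If $ca\le1$, then $\nu_{\min}=ca(1-ca)$. The inequality becomes $(c-\gamma)a\ge1-\gamma$, which holds by the definition of $a$.
- If $ca>1$ and $\gamma\ge1/2$, then $a$ and $1-a$ are both at least $1/c$. So $\nu\ge\gamma(c-1)/c\ge1/4$.
- If $c^{-1/2}\le\gamma\le1/2$, then $1-a\ge\gamma$ and $a\ge1/4$. So $\nu\ge\gamma^2c/4\ge1/4$.

**The distributions.** Let $S$ be a uniform subset of $[c]$ of size $s$. Each label is absent with probability $a$. Since
$$\mathbb E[s(c-s)]=c^2a(1-a)-\nu=c(c-1)(1-\gamma)(1-a),$$
we have $\Pr(z\notin S\mid y\in S)=1-\gamma$ for $z\ne y$.

For $y\in[c]$, define $P^{(y)}$ by setting $Y=y$ if $y\in S$, and drawing $Y$ uniformly from $S$ otherwise. We verify (1). It holds given $Y=y$ by the preceding identity.

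Given $Y=y'\ne y$, the label $y$ is absent. By symmetry, $b'=\Pr(z\notin S\mid Y=y')$ is the same for all distinct $z,y'\ne y$. Conditioning on $Y$ gives
$$a=\Pr(z\notin S)=(1-\gamma)(1-a)+b'\,a\,\frac{c-2}{c-1}.$$
The definition of $a$ is equivalent to $a=(1-\gamma)\big(1-a/(c-1)\big)$. Comparing the two equations gives $b'=1-\gamma$, so (1) holds.

**The lower bound.** Under $P^{(y)}$, predicting $y$ has error $a$. The law of $S$ does not depend on $y$, so neither does the law of the learner's prediction. Averaged over $y$, the test label is uniform on $[c]$. The learner's average error is therefore $1-1/c$.

Give this instance probability $\varepsilon/a$. Put the remaining mass on a second instance with $Y=1$ and $S=\{1\}$. Let the class consist of the $c$ vertex-valued classifiers that predict 1 on the second instance. Then ${\rm OPT}\le\varepsilon$ for every $y$, while for some $y$ the learner's error is at least
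$$\frac\varepsilon a\Big(1-\frac1c\Big)=\frac{1-\gamma/c}{1-\gamma}\,\varepsilon.\qquad∎$$
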